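# The exact saturation exponent of the randomized row iterative method in fan-beam tomography

Claude

*Autonomous unpublished manuscript*

**Summary**

Row iterative methods semiconverge, but semiconvergence alone does not say how accurate the best iterate is. We determine this accuracy for the randomized row iterative (RRI) method, applied one view at a time to the fan-beam transform on the unit disc. The sources are drawn independently from a smooth positive density on a circle of radius $R>1$, the relaxation parameter $\omega\in(0,2)$ is fixed, and errors are measured in root mean square. We find an explicit finite exponent $s_*=s_*(R,\omega)$ that does not depend on the density. For images of smoothness $s<s_*$, the suitably stopped method attains the optimal order $\delta^{2s/(2s+1)}$ in the noise level $\delta$. Smoothness beyond $s_*$ does not improve the exponent. In particular, with exact data the error after $k$ steps is $k^{-s_*+o(1)}$ for every nonzero smooth image. For $R=2$ and $\omega=1$ one has $s_*\approx1.1$, whereas parallel-beam geometry has no such limit. Relaxation parameters that tend to zero and have an infinite sum remove the limit.

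**KEYWORDS**

fan-beam tomography, qualification, randomized row iterative method, saturation, semiconvergence analysis

## 1 | INTRODUCTION

Let $\Omega$ be the unit disc, let $R>1$, and place an X-ray source at $x_\beta=R(\cos\beta,\sin\beta)$. The view $A_\beta f$ of an image $f\in L^2(\Omega)$ consists of its integrals along all lines through $x_\beta$. We consider the recovery of $f$ from

$$b_\beta=A_\beta f+\xi_\beta,\qquad \beta\in\mathbb T=\mathbb R/2\pi\mathbb Z, \tag{1}$$

where $\xi$ is a deterministic perturbation. The data space is normed so that $A_\beta A_\beta^*=I$; see Section 2.1.

The standard row iterative solver for (1) is the algebraic reconstruction technique, or block Kaczmarz method [1]. With randomly chosen blocks, it belongs to the family of Strohmer and Vershynin [2] and Gower and Richtárik [3], which Wu and Xiang [4] call the RRI method.

**The RRI method.** *Let $0<\omega<2$, and let $p$ be a smooth, strictly positive probability density with respect to $d\beta/2\pi$. Draw $\beta_1,\beta_2,\dots$ independently from $p$, set $f^{(0)}=0$, and compute*

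$$f^{(k)}=f^{(k-1)}+\omega A_{\beta_k}^*\big(b_{\beta_k}-A_{\beta_k}f^{(k-1)}\big). \tag{2}$$

For $\omega=1$, each step projects orthogonally onto the images that match one view.

The error of (2) is the sum of an iteration error, which decays, and a noise error, which accumulates. Elfving, Hansen and Nikazad [5] bound the noise error for cyclic Kaczmarz, and Wu and Xiang [4] do so for the RRI method. The accuracy of the best iterate also depends on the iteration error, and for an ill-posed problem this is not controlled by a condition number.

The benchmark is the order $\delta^{2s/(2s+1)}$ for images of smoothness $s$. The supremum of the $s$ for which a method attains this order is its *qualification*. It equals $1$ for Tikhonov regularization and is infinite for the Landweber method [6]. The mean of (2) is a Landweber iteration, so one might expect infinite qualification here as well.

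We show that the qualification is instead the unique positive solution $s_*$ of

$$\boxed{\ \frac1Y\int_0^Y\frac{\cosh\big((2s_*+\frac12)t\big)}{\cosh(t/2)}\,dt=\frac4\omega-1,\qquad Y=\ln\frac{R+1}{R-1}.\ } \tag{3}$$

All of the following statements concern the root mean square error.

- With exact data, the error is $O(k^{-s})$ for images of smoothness $s<s_*$. For every $s>s_*$ and **every** nonzero image, it is at least $ck^{-s}$ (Theorem 1).
- With noisy data, the method is order optimal for $s<s_*$. Under worst-case noise, no nonzero image admits an exponent larger than $2s_*/(2s_*+1)$. This holds even if the stopping index depends on the image and the noise, provided it does not depend on the sampled angles (Theorem 2).
- Vanishing, nonsummable relaxation gives order optimality for all $s>0$ (Theorem 3).

Wu and Xiang end their paper by asking about the influence of the sampling distribution on their extended method. For the basic method in this geometry, (3) shows that all smooth positive densities give the same exponent.

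The limit is caused by magnification. A correction moves an oscillation from distance $r$ to distance $r'$ from the source, and this multiplies its frequency by $r/r'$. If a line were always viewed from the same end, successive factors would telescope. Since it is viewed from both ends, the frequency performs a multiplicative random walk. Part of the error thus reaches ever higher frequencies, where it is damped ever more slowly.

Saturation of stochastic iterations has been studied mainly for general matrices. The bounds of Jin and Lu [7] for stochastic gradient descent stop improving at a finite smoothness, and Jahn and Jin [8, Remark 2.1] ask whether this is intrinsic. Jin, Zhou and Zou [9] avoid saturation by taking sufficiently small steps, under a structural assumption on the matrix. The closest lower bounds are those of Berthier, Bach and Gaillard [10] for rank-one updates, where the rate is limited by the roughness of the rows. That obstruction is absent here, because each exact-data step preserves every order of smoothness.

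Dereziński and Dong [11] obtain the sharp worst-case decay of the Kaczmarz residual, which does not determine the reconstruction error. The recent analyses [12, 13] concern cyclic sweeps through finite matrices. For parallel beams, Hamaker and Solmon [14] use finite-dimensional invariant spaces of polynomials. We will see that fan beams have no nontrivial closed invariant subspace at all. To our knowledge, neither the finiteness nor the value of the qualification was known.

Our Lyapunov functions are pseudodifferential forms whose symbols are eigenfunctions of a transfer operator. Bedrossian, Flynn and Punshon-Smith [15] use this device for random diffeomorphisms. Equation (3) plays the role of Kesten's equation for power-law tails [16].

Section 2 describes the projections, and Section 3 analyzes one step at high frequencies. Section 4 contains the semiconvergence analysis, and Section 5 concludes.

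Throughout, $E$ is expectation over the sampled angles, and the noise satisfies $E\|\xi_\beta\|^2\le\delta^2$. We use the measure $dx/\pi$ on $\Omega$ and normalized measure on $\mathbb T$ and $\mathbb T^2$. Images are real, and spaces are complexified for Fourier expansions. Positive constants $c,C$ may depend on $R,\omega,p$ and on the exponents and symbols involved. They never depend on $k,\beta$ or $\delta$.

## 2 | THE FAN-BEAM PROJECTIONS

### 2.1 | Geometry and irreducibility

For $0<\alpha<\pi$, let $(\alpha,\theta)$ denote the line $x_1\cos\theta+x_2\sin\theta=\cos\alpha$. Put

$$\gamma(\alpha)=\arccos\frac{\cos\alpha}{R},\qquad v=\gamma'=\frac{\sin\alpha}{\sqrt{R^2-\cos^2\alpha}},\qquad \sigma=\frac{v}{\operatorname{artanh}v}.$$

These functions are smooth on $\mathbb T$, and $\gamma,\sigma$ are even. Moreover,

$$\sigma>0,\qquad |v|\le1/R,\qquad 0<\gamma<\pi,\qquad \gamma(\alpha+\pi)=\pi-\gamma(\alpha).$$

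The lines through $x_\beta$ that meet $\Omega$ are $(\alpha,\beta+\gamma(\alpha))$, and $A_\beta f(\alpha)$ is the integral of $f$ over this line. We use the data norm $\|h\|^2=\frac1{2\pi}\int_0^\pi\sigma|h|^2d\alpha$.

Let $r=|x-x_\beta|$ and $L=(R^2-\cos^2\alpha)^{1/2}$. Then $dx=rv\,dr\,d\alpha$, and the chord is $L(1-v)\le r\le L(1+v)$. It follows that

$$A_\beta^*h=\frac{h(\alpha)}{2r\operatorname{artanh}v},\qquad A_\beta A_\beta^*=I.$$

Hence $P_\beta=A_\beta^*A_\beta$ is the orthogonal projection onto the square integrable functions that are homogeneous of degree $-1$ about $x_\beta$. It is a rotated copy of $P_0$, so it is strongly continuous in $\beta$.

The next proof uses the functions behind the two-view consistency conditions of Finch and Solmon [17].

**Lemma 1.** *The only closed subspaces invariant under all $P_\beta$ are $\{0\}$ and $L^2(\Omega)$.*

*Proof.* For $1/R<|y|<1$, the line $y\cdot x=1$ misses $\overline\Omega$ and contains two sources $x_\beta,x_{\beta'}$. The positive function $F_y(x)=(1-y\cdot x)^{-1}$ lies in the ranges of both $P_\beta$ and $P_{\beta'}$. If $u$ also lies in both, then the distributional derivatives of $u/F_y$ vanish along two everywhere independent vector fields. So the two ranges intersect exactly in the span of $F_y$.

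The orthogonal projection onto a closed invariant subspace $\mathcal Z$ commutes with every $P_\beta$. It therefore preserves this span, so $F_y\in\mathcal Z$ or $F_y\perp\mathcal Z$. Two positive functions cannot be orthogonal, so the same alternative holds for all $y$.

It remains to show that the $F_y$ span a dense subspace. If $u\perp F_y$ for all these $y$, the real analytic function $y\mapsto\int uF_y\,dx$ vanishes on all of $|y|<1$. Its Taylor coefficients at $0$ are nonzero multiples of the moments of $u$. Hence $u=0$. ∎

### 2.2 | A Fourier representation

Let $Z_{n,l}$ be the orthonormal Zernike polynomial of degree $n-1$ and angular frequency $l$. Here $n\ge1$, $|l|<n$, and $n+l$ is odd. Define $X^s$ by the norm

$$\|f\|_s^2=\sum_{n,l}n^{2s}|\langle f,Z_{n,l}\rangle|^2.$$

"Smoothness $s$" means membership in $X^s$. The $Z_{n,l}$ are eigenfunctions, with eigenvalues $n^2-1$, of the operator $-\operatorname{div}((I-xx^T)\nabla)$, which is symmetric on $C^\infty(\overline\Omega)$. By interpolation, the Sobolev space $H^s(\Omega)$ therefore embeds in $X^s$ for $s\ge0$.

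By Cormack's formula [18], the integral of $Z_{n,l}$ over the line $(\alpha,\theta)$ is $2n^{-1/2}\sin(n\alpha)e^{il\theta}$. From now on we identify

$$Z_{n,l}\quad\text{with}\quad\sqrt2\sin(n\alpha)e^{il\theta}\in L^2(\mathbb T^2).$$

Let $S$ be translation by $(\pi,\pi)$, and let $\Pi$ be the Fourier projection onto the cone $|l|<|n|$. Then $X^s$ consists of those $u\in H^s(\mathbb T^2)$ that are odd in $\alpha$ and satisfy $Su=-u$ and $\Pi u=u$. Its norm $\|u\|_s^2=\sum|n|^{2s}|\hat u(n,l)|^2$ is equivalent to the Sobolev norm.

On $\mathbb T$ or $\mathbb T^2$, write $\operatorname{Op}(q)u(x)=\sum_\nu q(x,\nu)\hat u(\nu)e^{ix\cdot\nu}$. The symbol $q$ has order $m$ if $|\partial_x^a\partial_\nu^bq|\le C_{ab}(1+|\nu|)^{m-|b|}$. We use the following standard facts; see [19, Section 18.1] and [20].

- **(P1)** $\operatorname{Op}(q)$ maps $H^t$ boundedly into $H^{t-m}$, and its kernel is smooth off the diagonal.
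- **(P2)** Products, adjoints and conjugates by diffeomorphisms are again such operators. Up to one order lower, their symbols are the product, the complex conjugate and the cotangent pullback, respectively. They have order $-\infty$ on any open cone on which a factor, or the transformed original symbol, vanishes.
- **(P3)** If $q\ge0$ for large $|\nu|$, then $\operatorname{Re}\langle\operatorname{Op}(q)u,u\rangle\ge-C\|u\|^2_{H^{(m-1)/2}}$. This is the sharp Gårding inequality.

An operator is *smoothing* if it is bounded between any two Sobolev spaces. Homogeneous symbols are always cut off smoothly near the origin.

Fix an even $\zeta\in C_c^\infty(-R,R)$ that equals $1$ near $[-1,1]$. Put

$$\Lambda=\operatorname{Op}\big(|n|^{-1/2}\zeta(l/n)\big),\qquad (\Phi u)(\alpha,\beta)=u(\alpha,\beta+\gamma(\alpha)).$$

The operator $\Phi$ is unitary, and it takes the frequency $(n,l)$ to $(\eta,l)$ with $\eta=n+vl$. Let $\rho_\beta$ be restriction to a fixed $\beta$. Cormack's formula says that $A_\beta u=\sqrt2B_\beta u$ on $(0,\pi)$, where

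$$B_\beta=\rho_\beta\Phi\Lambda:\ X^0\to L^2_{\rm odd}(\mathbb T).\qquad\text{Hence}\quad P_\beta=B_\beta^*\sigma B_\beta. \tag{4}$$

For odd $h$, taking adjoints gives

$$B_\beta^*h=\tfrac12(I-S)\Pi\Lambda z,\qquad z=\Phi^{-1}\rho_\beta^*h,\qquad \hat z(n,l)=e^{-il\beta}\int_{\mathbb T}h\,e^{-i(n\alpha+l\gamma)}\frac{d\alpha}{2\pi}. \tag{5}$$

Finally, put

$$M=EP_\beta,\qquad p_\pm(\alpha,\theta)=p(\theta\mp\gamma(\alpha)),\qquad \mu=\tfrac12\sigma(p_++p_-).$$

The translation $S$ exchanges $p_+$ and $p_-$ and changes the sign of $v$. Thus $\mu$ is positive, even in $\alpha$, and $S$-invariant.

**Lemma 2.** *We have $M=\Pi\Lambda\mu\Lambda$ on $X^0$, and*

$$(\min\mu)\|u\|_{-1/2}^2\le\langle Mu,u\rangle\le(\max\mu)\|u\|_{-1/2}^2. \tag{6}$$

*For $t\ge0$, the map $M:X^t\to X^{t+1}$ is an isomorphism.*

*Proof.* By (4) and Fubini's theorem, $\langle Mu,u'\rangle=\langle\sigma p_+\Lambda u,\Lambda u'\rangle$. Averaging this with its translate by $S$ replaces $\sigma p_+$ by $\mu$. This gives the formula and (6).

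Let $N$ be the Fourier multiplier $|n|$. Then $M=N^{-1/2}(\Pi\mu)N^{-1/2}$, and $\Pi\mu$ is positive and invertible on $X^0$. By (P2), $N^t(\Pi\mu)N^{-t}-\Pi\mu$ maps $X^0$ boundedly into $X^1$, so it is compact. For $t\ge0$, the operator $\Pi\mu$ on $X^t$ is therefore injective and Fredholm of index zero. Hence it is invertible. ∎

By interpolation, $X^s$ is the range of $M^s$ for $s\ge0$. So our smoothness classes are exactly the Hölder source conditions of [6].

## 3 | ONE STEP AT HIGH FREQUENCIES

### 3.1 | The expected change of a quadratic form

The sharp cutoff $\Pi$ is not pseudodifferential. We first show that a correction puts little energy near the edge of the cone.

**Lemma 3.** *For $s\ge0$, $0<\varepsilon\le1$ and odd $h\in H^s(\mathbb T)$,*

$$\sum_{(1-\varepsilon)|n|\le|l|<|n|}|n|^{2s}\big|\widehat{B_\beta^*h}(n,l)\big|^2\le C\varepsilon\|h\|_{H^s}^2,$$

*with $C$ independent of $\varepsilon$. The $P_\beta$ are uniformly bounded on $X^s$.*

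*Proof.* For dyadic $m$, let $D_m$ be the set of summation indices with $m\le|n|<2m$. On $D_m$ we can write $l=\iota n+j$, with $\iota=\pm1$ and $1\le|j|\le2\varepsilon m$. There are at most $8\varepsilon m$ pairs $(\iota,j)$.

For a fixed pair, the phase in (5) is $n(\alpha+\iota\gamma)+j\gamma$. The map $\alpha\mapsto\alpha+\iota\gamma(\alpha)$ is a circle diffeomorphism with derivative at least $1-1/R$. Bessel's inequality in $n$, summed over the pairs, gives

$$\sum_{D_m}|n|^{-1}|\hat z(n,l)|^2\le C\varepsilon\|h\|_{L^2}^2.$$

Apply this to the part $h_m$ of $h$ with frequencies $\frac12(1-1/R)m\le|\eta|\le8m$.

For all other frequencies, $|\eta-n-vl|\ge c(|\eta|+m)$. Repeated integration by parts shows that $h-h_m$ contributes $O(m^{-K}\|h\|_{L^2})$ to each $\hat z(n,l)$, for any $K$. Since $|D_m|\le C\varepsilon m^2$, the whole sum is at most

$$C\varepsilon\sum_m m^{2s}\big(\|h_m\|_{L^2}^2+m^{1-2K}\|h\|_{L^2}^2\big)\le C\varepsilon\|h\|_{H^s}^2.$$

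The case $\varepsilon=1$ bounds $B_\beta^*:H^s\to X^s$. For $s>0$, the trace theorem bounds $B_\beta:X^s\to H^s$. The last assertion now follows from (4). ∎

For a real function $g(\alpha,\theta,\tau)$ in $C^\infty(\mathbb T^2\times[-1,1])$, define

$$Q_s[g](u)=\operatorname{Re}\big\langle\operatorname{Op}\big(|n|^{2s}g(\alpha,\theta,l/n)\big)u,u\big\rangle,\qquad u\in X^s.$$

Here $g$ is extended smoothly, with compact support in $\tau$. The value does not depend on the extension, since $u=\Pi u$. We have $Q_s[1](u)=\|u\|_s^2$ and $|Q_s[g](u)|\le C\|u\|_s^2$. A strictly positive $g$ has a nonnegative extension, so (P3) applies to it.

We write $Q_s[g](u,u')$ for the associated symmetric real bilinear form. The estimates below are proved for smooth $u$ and extend by continuity.

**Lemma 4.** *Let $s\in\mathbb R$ and let $G\in C^\infty(\mathbb T^2)$ be real. Let $q_\beta(\alpha,\eta)$ be a smooth family of symbols on $\mathbb T$ that equals $|\eta|^{2s}G(\alpha,\beta+\gamma(\alpha))$ up to a smooth family of order $2s-1$. Then*

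$$E\operatorname{Re}\langle\operatorname{Op}(q_\beta)B_\beta u,B_\beta u\rangle=Q_{s-1/2}\big[p_+G(1+v\tau)^{2s}\big](u)+O(\|u\|_{s-1}^2).$$

*In particular, $E\|B_\beta u\|_{H^s}^2\le C\|u\|_{s-1/2}^2$.*

*Proof.* The left side equals $\operatorname{Re}\langle p\operatorname{Op}(q_\beta)\Phi\Lambda u,\Phi\Lambda u\rangle$ on $\mathbb T^2$. On the support of $\zeta(l/n)$ we have $|n+vl|\ge c|n|$. So the symbol of $\Phi\Lambda\Phi^{-1}$ has order $-\infty$ outside a cone $|l|\le C|\eta|$.

Up to a smoothing error, we may therefore multiply $q_\beta$ by a cutoff to a slightly larger cone. This makes it a symbol on $\mathbb T^2$. By (P2), the resulting form in $u$ has symbol

$$p_+G\,|n+vl|^{2s}|n|^{-1}\zeta(l/n)^2,$$

up to order $2s-2$. Now use (P1). For the last assertion, take $q_\beta=(1+\eta^2)^s$. ∎

The redistribution of error along a line is described by the transfer operator

$$\mathcal K_sg=\sum_\pm w_\pm(1\pm v\tau)^{2s}J_\pm g,\qquad J_\pm g=\frac\sigma2\int_{-1}^1\frac{g(\alpha,\theta,\tau')}{(1\pm v\tau')^{2s+1}}\,d\tau',$$

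where $w_\pm=p_\pm/(p_++p_-)$. It preserves positivity and acts separately for each $(\alpha,\theta)$.

**Lemma 5.** *Let $s>0$, and let $g$ be $S$-invariant and vanish near $\tau=\pm1$. Then*

$$E\,Q_s[g](u,P_\beta u)=Q_{s-1/2}[\mu g](u)+O(\|u\|_{s-1}^2), \tag{7}$$

$$E\,Q_s[g](P_\beta u)=Q_{s-1/2}[\mu\mathcal K_sg](u)+O(\|u\|_{s-1}^2). \tag{8}$$

*Formula (7) also holds for $g=1$.*

*Proof.* Let $\Theta$ be the self-adjoint part of $\operatorname{Op}(|n|^{2s}g)$. It commutes with $S$. Choose a smooth conic Fourier multiplier that is supported inside $|l|<|n|$ and equals $1$ near the support of the symbol. Inserting it and using (P2) shows that $(I-\Pi)\Theta$ and $\Theta(I-\Pi)$ are smoothing. For $g=1$ we simply have $\Pi\Theta u=\Theta u$.

In both cases, Lemma 2 gives

$$\operatorname{Re}\langle\Theta u,Mu\rangle=\operatorname{Re}\langle\Theta u,\Lambda\mu\Lambda u\rangle+O(\|u\|_{s-1}^2).$$

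Then (7) follows from (P2).

For (8), let $h$ be smooth and odd. By (5),

$$Q_s[g](B_\beta^*h)=\tfrac12\langle\Lambda\Theta\Lambda z,z\rangle-\tfrac12\operatorname{Re}\langle\Lambda\Theta\Lambda z,Sz\rangle+O(\|h\|_{H^{s-1/2}}^2).$$

The distributions $z$ and $Sz$ are supported on the curves $\theta=\beta+\gamma(\alpha)$ and $\theta=\beta-\gamma(\alpha)$. These are disjoint because $0<\gamma<\pi$. By (P1), the second term can be absorbed in the remainder.

Up to a smoothing operator, $\Phi\Lambda\Theta\Lambda\Phi^{-1}=\operatorname{Op}(\tilde q)$. The symbol $\tilde q$ is supported in a cone $|l|\le C|\eta|$ and has principal part

$$|\eta-vl|^{2s-1}\,g\Big(\alpha,\beta+\gamma(\alpha),\frac l{\eta-vl}\Big).$$

The Fourier coefficients of $\rho_\beta^*h$ are $\hat h(\eta)e^{-il\beta}$. Hence $\rho_\beta\operatorname{Op}(\tilde q)\rho_\beta^*$ has the symbol $\sum_l\tilde q(\alpha,\beta,\eta,l)$. By Poisson summation, this differs from $\int\tilde q\,dl$ by a symbol of order $-\infty$. Substituting $l=\tau\eta/(1+v\tau)$ gives the principal part

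$$|\eta|^{2s}\int_{-1}^1 g\,(1+v\tau)^{-2s-1}d\tau=\frac2\sigma|\eta|^{2s}J_+g.$$

Now take $h=\sigma B_\beta u$. Apply Lemma 4 with $G=\sigma J_+g$, and use its last assertion for the remainder. This yields

$$E\,Q_s[g](P_\beta u)=Q_{s-1/2}\big[\sigma p_+(1+v\tau)^{2s}J_+g\big](u)+O(\|u\|_{s-1}^2).$$

Since $Su=-u$, we may average the function in brackets with its translate $\sigma p_-(1-v\tau)^{2s}J_-g$. The average is $\mu\mathcal K_sg$. ∎

For a quadratic form $V$, define its drift by

$$\mathcal DV(u)=E\,V(u-\omega P_\beta u)-V(u).$$

Since $P_\beta$ is an orthogonal projection,

$$\mathcal D\|\cdot\|_0^2(u)=-\omega(2-\omega)\langle Mu,u\rangle. \tag{9}$$

Lemmas 3 and 4, together with (7) for $g=1$, give

$$\mathcal D\|\cdot\|_t^2(u)\le C\|u\|_{t-1/2}^2\qquad(t>0). \tag{10}$$

### 3.2 | The critical exponent

**Lemma 6.** *For $s>0$ there are smooth, positive, $S$-invariant functions $\varphi_s(\alpha,\theta,\tau)$ and $\lambda_s(\alpha,\theta)$ with $\mathcal K_s\varphi_s=\lambda_s\varphi_s$. The compact set*

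$$\Sigma_s=\{(\alpha,\theta):\omega\lambda_s\ge2\}$$

*is empty if and only if $s<s_*$. If $s<s'$, then $\omega\lambda_{s'}>2$ on $\Sigma_s$.*

*Proof.* We have $J_\pm(1\pm v\tau)^{2s}=1$. The substitution $|v|\tau=\tanh(t/2)$ gives

$$J_\pm(1\mp v\tau)^{2s}=\kappa_s(v):=\frac1y\int_0^y\frac{\cosh((2s+\frac12)t)}{\cosh(t/2)}\,dt,\qquad y=2\operatorname{artanh}|v|,$$

with $\kappa_s(0)=1$. This function increases with $|v|$. For $v\ne0$, it increases strictly from $1$ to $\infty$ as $s$ runs from $0$ to $\infty$. In particular, (3) has a unique positive solution.

On functions $c_+(1+v\tau)^{2s}+c_-(1-v\tau)^{2s}$, the operator $\mathcal K_s$ acts on the coefficients by the positive matrix

$$\begin{pmatrix}w_+&w_+\kappa_s\\ w_-\kappa_s&w_-\end{pmatrix}.$$

Its Perron vector, normalized by $c_++c_-=1$, is smooth in $(\alpha,\theta)$ and defines $\varphi_s$. The translation $S$ exchanges $c_+$ and $c_-$, so $\varphi_s$ is $S$-invariant. The eigenvalue is

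$$\lambda_s=\tfrac12\Big(1+\sqrt{1+4w_+w_-(\kappa_s^2-1)}\Big)\le\tfrac12\big(1+\kappa_s(1/R)\big).$$

The function $p(\theta-\pi/2)-p(\theta+\pi/2)$ changes sign under $\theta\mapsto\theta+\pi$, so it has a zero $\theta_0$. At $(\pi/2,\theta_0)$ we have $v=1/R$ and $w_\pm=\frac12$, so the upper bound is attained. Thus $\Sigma_s$ is empty exactly when $\kappa_s(1/R)<4/\omega-1$, that is, when $s<s_*$.

Finally, $\lambda_s=1<2/\omega$ where $v=0$, and $\lambda_s$ increases strictly with $s$ elsewhere. This gives the last assertion. ∎

### 3.3 | Lyapunov functions

For $0<\varepsilon<1$, let $\chi(\tau)$ be smooth with $0\le\chi\le1$, equal to $1$ for $|\tau|\le1-\varepsilon$ and to $0$ near $\pm1$.

**Lemma 7.** *Let $s>0$, and let $\psi\ge0$ be smooth on $\mathbb T^2$ and positive on $\Sigma_s$. There are a quadratic form $V_s$ equivalent to $\|\cdot\|_s^2$ and a constant $K>0$ such that*

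$$\mathcal DV_s(u)\le-c\|u\|_{s-1/2}^2+KQ_{s-1/2}[\psi](u). \tag{11}$$

*For $s<s_*$ we take $\psi=0$, so that the last term is absent.*

*Proof.* Scale $\varphi=\varphi_s$ so that $\varphi\le1$. By compactness, there are $K,c_0>0$ with

$$\omega\mu(\omega\lambda_s-2)\varphi-K\psi\le-3c_0\quad\text{everywhere}.$$

Put

$$g=\chi\varphi+(1-\chi)=1+\chi(\varphi-1).$$

Then $g\ge\varphi$, and (7) applies to $g$ by linearity. Formula (8) applies to $\chi\varphi$. The form $Q_s[1-\chi]$ is diagonal in the Fourier basis, so Lemmas 3 and 4 give

$$E\,Q_s[1-\chi](P_\beta u)\le C_1\varepsilon\|u\|_{s-1/2}^2,$$

with $C_1$ independent of $\varepsilon$. Consequently,

$$\mathcal DQ_s[g](u)-KQ_{s-1/2}[\psi](u)\le Q_{s-1/2}[d](u)+C_\varepsilon\|u\|_{s-1}^2,$$

where

$$d=\omega\mu\big(\omega\mathcal K_s(\chi\varphi)-2g\big)-K\psi+\omega^2C_1\varepsilon.$$

Since $\mathcal K_s(\chi\varphi)\le\lambda_s\varphi$, we can fix $\varepsilon$ so that $d\le-2c_0$. By (P3), applied to $-d-c_0$, the right side of the drift inequality is at most

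$$-c_0\|u\|_{s-1/2}^2+C\|u\|_{s-1}^2\le-\tfrac12c_0\|u\|_{s-1/2}^2+C'\|u\|_{-1/2}^2.$$

In the same way, $g\ge\min\varphi>0$ implies $Q_s[g](u)\ge c\|u\|_s^2-C\|u\|_0^2$. By (6) and (9), the form $V_s=Q_s[g]+K'\|\cdot\|_0^2$ has both required properties when $K'$ is large. ∎

Above the critical exponent there is also a form whose expectation never decreases.

**Lemma 8.** *Suppose that*

$$0<s_0<s_*<s_1<s_2<s_0+\tfrac12. \tag{12}$$

*There are a form $V_{s_1}$ as in Lemma 7 and a bounded quadratic form $W$ on $X^{s_2}$ such that*

$$\mathcal DW\ge0,\qquad \mathcal DW\ge\mathcal DV_{s_1},$$

*and $W(Z_{n,0})>0$ for all large odd $n$.*

*Proof.* By Lemma 6, there is a smooth $S$-invariant $\psi\ge0$ that is positive on the nonempty set $\Sigma_{s_1}$ and supported in $\{\omega\lambda_{s_2}>2\}$. Take $V_{s_1}$ and $K$ from Lemma 7 for this $\psi$.

Let $\varphi=\varphi_{s_2}$. As $\varepsilon\to0$, we have $\mathcal K_{s_2}(\chi\varphi)\to\lambda_{s_2}\varphi$ uniformly. For small $\varepsilon$, the function

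$$d=\omega\mu\big(\omega\mathcal K_{s_2}(\chi\varphi)-2\chi\varphi\big)$$

is therefore positive on $\operatorname{supp}\psi\times[-1,1]$. Scale $\varphi$ so that $d>K$ there. For $g=\psi\chi\varphi$, Lemma 5 gives

$$\mathcal DQ_{s_2}[g](u)=Q_{s_2-1/2}[\psi d](u)+O(\|u\|_{s_2-1}^2).$$

The symbols $\psi d|n|^{2s_2-1}$ and $\psi(d|n|^{2s_2-1}-K|n|^{2s_1-1})$ are both nonnegative for $|n|\ge1$ on a conic neighborhood of $|l|\le|n|$. Cut them off to this neighborhood and apply (P3). This gives

$$\mathcal DQ_{s_2}[g](u)\ge\max\big\{0,\ KQ_{s_1-1/2}[\psi](u)\big\}-C\|u\|_{s_2-1}^2.$$

Since $s_2-1<s_0-\frac12$, inequality (11) shows that

$$W=Q_{s_2}[g]-K'V_{s_0}$$

satisfies both drift inequalities when $K'$ is large.

Finally, by the Riemann–Lebesgue lemma,

$$n^{-2s_2}Q_{s_2}[g](Z_{n,0})=\int_{\mathbb T^2}2\sin^2(n\alpha)\,g(\alpha,\theta,0)\ \longrightarrow\ \int_{\mathbb T^2}g(\alpha,\theta,0)>0,$$

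whereas $V_{s_0}(Z_{n,0})=O(n^{2s_0})$. ∎

## 4 | SEMICONVERGENCE ANALYSIS

Put $T_k=(I-\omega P_{\beta_k})\cdots(I-\omega P_{\beta_1})$. As in [4], we split the total error into the iteration error and the noise error:

$$f^{(k)}-f=e_{\rm I}^{(k)}+e_{\rm N}^{(k)},\qquad e_{\rm I}^{(k)}=-T_kf.$$

Write $a_k(f)=(E\|T_kf\|_0^2)^{1/2}$. This is a seminorm in $f$, and it is nonincreasing in $k$.

### 4.1 | The iteration error

The following argument of Nash [21] turns a bound in $X^s$ into decay.

**Lemma 9.** *Let $s>0$, and allow a deterministic relaxation $\omega_j\in(0,2)$ at step $j$. If $E\|T_ku\|_s^2\le1$ for all $k\ge0$, then*

$$a_k(u)\le C\Big(\sum_{j=1}^k\omega_j(2-\omega_j)\Big)^{-s}.$$

*Proof.* Let $y_k=a_k(u)^2$. Hölder's inequality gives $E\|T_ku\|_{-1/2}^2\ge y_k^{1+1/(2s)}$. By (6) and (9),

$$y_k\le y_{k-1}\big(1-c\,\omega_k(2-\omega_k)y_{k-1}^{1/(2s)}\big).$$

Now use $(1-x)^{-1/(2s)}\ge1+x/(2s)$. As long as $y_k>0$, the quantity $y_k^{-1/(2s)}$ increases by at least $c\,\omega_k(2-\omega_k)/(2s)$ at step $k$. Summing over the steps proves the claim. ∎

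**Theorem 1.** *Let $R>1$ and $0<\omega<2$, let $p$ be smooth and strictly positive, and define $s_*$ by (3).*

*(i) If $0<s<s_*$, then $a_k(f)\le Ck^{-s}\|f\|_s$ for all $f\in X^s$ and $k\ge1$.*

*(ii) If $s>s_*$ and $0\ne f\in L^2(\Omega)$, there is $c_f>0$ such that $a_k(f)\ge c_fk^{-s}$ for all $k\ge1$.*

*In particular, for every nonzero $f\in X^{s_*}$, and hence for every nonzero $f\in C^\infty(\overline\Omega)$,*

$$\lim_{k\to\infty}\frac{\ln E\|e_{\rm I}^{(k)}\|_0^2}{\ln k}=-2s_*.$$

*Proof.* For $s<s_*$, Lemma 7 gives

$$\sup_kE\|T_ku\|_s^2\le C\|u\|_s^2. \tag{13}$$

Together with Lemma 9, this proves (i). We prove (ii) in three steps, in which the constants may depend on the initial vector.

*Step 1: a positive value of $W$ forces slow decay.* Choose exponents as in (12), put $t=s_0+\frac12$, and take $W$ from Lemma 8. Suppose that $u\in X^t$ and

$$E\,W(T_{k_0}u)>0\quad\text{for some }k_0\ge0. \tag{14}$$

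Since $\mathcal DW\ge0$ and $W$ is bounded on $X^{s_2}$, we have $E\|T_ku\|_{s_2}^2\ge c$ for $k\ge k_0$. By (10) and (13), $E\|T_ku\|_t^2\le Ck$ for $k\ge1$. Hölder's inequality therefore gives, for large $k$,

$$c\le\big(a_k(u)^2\big)^{1-s_2/t}(Ck)^{s_2/t}.$$

Since $a_k$ is nonincreasing, it follows that

$$a_k(u)\ge ck^{-\bar s}\quad(k\ge1),\qquad \bar s=\frac{s_2}{1-2(s_2-s_0)}. \tag{15}$$

The exponents in (12) can be chosen so that $\bar s$ is arbitrarily close to $s_*$.

*Step 2: no nonzero vector has a decay exponent larger than $s_*$.* By the independence of the steps and Jensen's inequality,

$$a_k((I-\omega M)u)^2\le E\,a_k((I-\omega P_\beta)u)^2=a_{k+1}(u)^2\le a_k(u)^2. \tag{16}$$

In particular,

$$a_k(Mu)\le(2/\omega)\,a_k(u). \tag{17}$$

Suppose that some $u_0\ne0$ satisfies $a_k(u_0)=O(k^{-s'})$ with $s'>s_*$. Choose the exponents in Step 1 so that $\bar s<s'$. Then

$$\mathcal Z=\Big\{u\in X^0:\ \sum_{k\ge1}k^{2\bar s-1}a_k(u)^2<\infty\Big\}$$

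is a linear space containing $u_0$.

If $u\in\mathcal Z$, then (16) and $p>0$ imply that $P_\beta u\in\mathcal Z$ for almost every $\beta$. By strong continuity, the closure of $\mathcal Z$ is invariant under every $P_\beta$. Lemma 1 shows that $\mathcal Z$ is dense in $X^0$.

Fix an integer $j\ge t$. By (17) we have $M^j\mathcal Z\subset\mathcal Z$, and by Lemma 2 the space $M^j\mathcal Z$ is dense in $X^j$. It therefore meets the nonempty open set $\{u\in X^j:W(u)>0\}$. For a vector in this set, (15) makes the series defining $\mathcal Z$ diverge. This is a contradiction.

*Step 3: every nonzero $u\in X^t$ satisfies (14).* Fix any exponents as in (12), and suppose that (14) fails. Summing $\mathcal DV_{s_1}\le\mathcal DW$ along the iteration gives

$$E\,V_{s_1}(T_ku)\le V_{s_1}(u)+E\,W(T_ku)-W(u)\le V_{s_1}(u)-W(u).$$

Lemma 9 then yields $a_k(u)=O(k^{-s_1})$, which contradicts Step 2.

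Now let $f\ne0$ and $s>s_*$. Choose the exponents so that $\bar s\le s$, and take an integer $j\ge t$. By Lemma 2, $M^jf$ is a nonzero element of $X^t$, so it satisfies (15). Inequality (17) transfers this lower bound to $f$. ∎

*Remark 1.* For parallel beams with uniformly distributed angles, every projection preserves each space $\operatorname{span}_l Z_{n,l}$ [14], and the mean projection equals $1/n$ on it. Hence

$$a_k(f)^2=\sum_{n,l}\Big(1-\frac{\omega(2-\omega)}n\Big)^k|\langle f,Z_{n,l}\rangle|^2.$$

In that geometry (i) holds for all $s$, and polynomials are recovered exponentially fast. Theorem 1 shows that both properties fail at every finite source distance.

### 4.2 | The noise error and the best stopping index

Since $A_\beta^*\xi_\beta$ lies in the range of $P_\beta$, we have

$$\|(I-\omega P_\beta)e+\omega A_\beta^*\xi_\beta\|_0^2\le\|(I-P_\beta)e\|_0^2+\big(|1-\omega|\,\|P_\beta e\|_0+\omega\|\xi_\beta\|\big)^2.$$

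By the Cauchy–Schwarz inequality and $(1-\omega)^2+\omega(2-\omega)=1$, the right side is at most $\|e\|_0^2+\frac\omega{2-\omega}\|\xi_\beta\|^2$. Therefore

$$E\|e_{\rm N}^{(k)}\|_0^2\le\frac\omega{2-\omega}\,k\delta^2. \tag{18}$$

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold.*

*(i) If $0<s<s_*$, $\|f\|_s\le1$, $0<\delta\le1$ and $k=\lceil\delta^{-2/(2s+1)}\rceil$, then*

$$\big(E\|f^{(k)}-f\|_0^2\big)^{1/2}\le C\delta^{2s/(2s+1)}.$$

*No reconstruction method has a better worst-case order on this class.*

*(ii) Let $s>s_*$ and $0\ne f\in L^2(\Omega)$. There is $c_f>0$ such that, for every sufficiently small $\delta$, some noise of level at most $\delta$ gives*

$$\inf_{k\ge0}\big(E\|f^{(k)}-f\|_0^2\big)^{1/2}\ge c_f\,\delta^{2s/(2s+1)}.$$

*Thus the qualification of the method is $s_*$.*

*Proof.* Let $\mathcal P_m$ be the $m$-dimensional space of real functions in $\operatorname{span}_l Z_{m,l}$.

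(i) The upper bound follows from Theorem 1(i) and (18). For optimality, take a unit vector $z\in\mathcal P_m$. The images $\pm m^{-s}z$ lie in the unit ball of $X^s$. By (6), both are compatible with zero data when $m=\lceil C\delta^{-2/(2s+1)}\rceil$. Every method has error at least $m^{-s}$ on one of them.

(ii) For a unit vector $z\in\mathcal P_m$, put

$$\xi_\beta=c_0\sqrt m\,\delta A_\beta z,\qquad c_0=(\max\mu)^{-1/2}.$$

By (6), this noise has level at most $\delta$. The noise error and its mean are

$$e_{\rm N}^{(k)}=c_0\sqrt m\,\delta(I-T_k)z,\qquad Ee_{\rm N}^{(k)}=c_0\sqrt m\,\delta\big(I-(I-\omega M)^k\big)z.$$

Also by (6), $\|M^{-1/2}z\|_0^2\le m/\min\mu$. So at least half of the spectral measure of $z$ lies in $[\min\mu/(2m),1]$. There is therefore a constant $c_1>0$, independent of $z$ and $m$, such that

$$\big(E\|e_{\rm N}^{(k)}\|_0^2\big)^{1/2}\ge2c_1\sqrt m\,\delta\qquad(k\ge m) \tag{19}$$

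for all large $m$.

Choose $m$ as the least positive integer with $a_m(f)\le c_1\sqrt m\,\delta$. Theorem 1(ii) gives $m\ge c\delta^{-2/(2s+1)}$, with $c$ depending on $f$. It thus suffices to bound the total error below by a multiple of $\sqrt m\,\delta$. For $k\ge m$, this follows from (19) and the triangle inequality.

For $k<m$, the minimality of $m$ gives $a_k(f)>c_1\sqrt{m-1}\,\delta$. By (18), the linear functional

$$z\mapsto E\langle e_{\rm I}^{(k)},e_{\rm N}^{(k)}\rangle$$

on $\mathcal P_m$ has norm at most $Ca_k(f)\sqrt m\,\delta$. Give $z$ independent coordinates $\pm m^{-1/2}$ in an orthonormal basis. By Hoeffding's inequality and a union bound, some choice of signs satisfies

$$\big|E\langle e_{\rm I}^{(k)},e_{\rm N}^{(k)}\rangle\big|\le Ca_k(f)\,\delta\sqrt{\ln m}\qquad\text{for all }0\le k<m.$$

For this $z$ and small $\delta$, we obtain $E\|f^{(k)}-f\|_0^2\ge\frac12a_k(f)^2\ge cm\delta^2$. ∎

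### 4.3 | The size of the exponent and a remedy

For $R=2$, the fan has an opening of $60^\circ$. The left side of (3) then equals $1+16/(9\ln3)\approx2.62$ at exponent $1$, and about $5.56$ at exponent $3/2$. Some rounded solutions of (3) are listed below.

| $R$ | 2 | 2 | 2 | 2 | 3 |
|---|---|---|---|---|---|
| $\omega$ | 3/2 | 1 | 1/2 | 1/4 | 1 |
| $s_*$ | 0.6 | 1.1 | 1.6 | 2.1 | 1.8 |

Equation (3) also shows that $s_*\to0$ as $R\to1$, and that $s_*\to\infty$ as $R\to\infty$ or $\omega\to0$. The last limit provides a remedy.

**Theorem 3.** *Let $R>1$, and let $p$ be smooth and strictly positive. In (2), use deterministic relaxations $\omega_k\in(0,1]$ such that $\omega_k\to0$ and $t_k=\sum_{j\le k}\omega_j\to\infty$. Then, for every $s>0$ and $f\in X^s$,*

$$\big(E\|f^{(k)}-f\|_0^2\big)^{1/2}\le Ct_k^{-s}\|f\|_s+\sqrt{t_k}\,\delta,$$

*where $C$ also depends on the sequence $(\omega_k)$. Stopping at the first $k$ with $t_k\ge\delta^{-2/(2s+1)}$ is order optimal on the unit ball of $X^s$.*

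*Proof.* Choose $\bar\omega\in(0,1]$ with $s_*(R,\bar\omega)>s$, and take $V_s$ from Lemma 7 for this relaxation. If $\omega_k\le\bar\omega$, then $u-\omega_kP_\beta u$ is a convex combination of $u$ and $u-\bar\omega P_\beta u$. Since $V_s$ is convex, its expectation does not increase at such a step.

The other steps are finite in number, and they are bounded on $X^s$ by Lemma 3. Hence (13) holds, and Lemma 9 bounds the iteration error. The proof of (18) bounds the mean squared noise error by $t_k\delta^2$. ∎

## 5 | CONCLUSIONS

For view-by-view RRI on the fan-beam transform of the disc, with fixed relaxation and a smooth positive sampling density, the mean square qualification is the solution $s_*$ of (3). The limit applies to every nonzero image. It comes from the fluctuations of the iterates, since their mean is a Landweber iteration. Changing the density within this class does not move the limit, a larger source radius or a smaller relaxation raises it, and vanishing nonsummable relaxation removes it.

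We have not decided order optimality at $s=s_*$ itself, and our lower bounds concern mean square errors rather than individual sample paths. Discontinuous densities also remain open. They may behave differently, because the proof of Lemma 6 uses continuity to find a diameter sampled equally from both ends. The extended method of [4] and cone-beam geometry would each require a further analysis.
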